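\documentclass[preprint,12pt]{elsarticle}

\usepackage{amssymb,amsmath,amsthm,mathrsfs,mathtools}
\usepackage{booktabs}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\smin}{\underline{\sigma}}
\DeclareMathOperator{\Leb}{Leb}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\begin{frontmatter}

\title{Almost Sure Global Optimality of Alternating Levenberg--Marquardt Training of Physics-Informed Neural Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The FALM-PINN method trains a physics-informed neural network by alternating Levenberg--Marquardt steps on the output coefficients with gradient steps on the hidden layers. Its existing guarantee is that the accumulation points of a bounded run are critical points of the loss. In this work, we prove convergence to a global minimizer when the hidden-layer learning rate $\eta_k$ decays. The network may have any depth, its hidden layers may be as narrow as the input, and the number of Fourier features need only match the number of collocation functionals up to an additive constant. For nondegenerate nonlinear systems and any geometric decay, almost every bounded descending run converges linearly to a point of zero loss. For quadratic nonlinearities, which include the Burgers, Korteweg--de Vries and Navier--Stokes equations, two step-size safeguards remove all assumptions on the run. For linear equations we find the critical decay: $1/\eta_{k+1}-1/\eta_k\to\infty$ suffices, whereas every non-increasing schedule with $\eta_k\ge c/k$ fails on an open set of initializations, however large the network. The feature count is exact for scalar linear problems with one condition per point. The results require no added noise and no closeness of the hidden layers to their initial values.
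\end{abstract}

\end{frontmatter}

\section{Introduction}
Physics-informed neural networks (PINNs) approximate the solution of a partial differential equation (PDE) by minimizing its squared residual at finitely many points~\citep{raissi}. The loss is nonconvex, and training can stall at a function that does not solve even the sampled equations. It is therefore important to know when a training method reaches a global minimizer.

Most answers concern wide networks whose tangent kernel changes little during training. Gao et al.~\citep{gao} prove global convergence of gradient descent for two-layer PINNs and linear PDEs. Lyu~\citep{lyu} treats general linear constraints, with a width bound that grows as the inverse cube of the smallest kernel eigenvalue. In the infinite-width limit, Riedl et al.~\citep{riedl} analyze Newton and Gauss--Newton training for linear PDEs, and Sirignano et al.~\citep{sirignano} analyze gradient descent for a class of semilinear PDEs. For nonlinear PDEs at finite width, Zhao and Luo~\citep{zhao} obtain convergence to critical points with fixed random features, while Hosseini Dashtbayaz et al.~\citep{hosseini} show that critical points satisfying a nondegeneracy condition are global minimizers.

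A second line of work treats the output layer separately from the hidden layers, through least-squares solves~\citep{cyr}, variable projection~\citep{dus}, or separate time scales~\citep{marion}. For supervised learning, Kawaguchi and Sun~\citep{kawaguchi} observe that an analytic feature matrix has full rank outside a null set of hidden parameters. They obtain global convergence by perturbing the hidden layers with noise and then freezing them, or by imposing that the rank be preserved. We use their observation. However, a null set can attract an open set of trajectories, so it says nothing by itself about hidden layers that continue to be trained.

Our starting point is the Fourier-enhanced alternating Levenberg--Marquardt PINN (FALM-PINN) of Wu, Barreau, Aguiar and Johansson~\citep{falm}, which extends their method for linear PDEs~\citep{ifef} to nonlinear systems. Their main theorem~\citep[Theorem~1]{falm} assumes bounded iterates, damping $\gamma>L/2$ and a constant learning rate below $2/L$, where $L$ bounds the Hessian of the loss. It concludes that the gradient tends to zero and that every accumulation point is critical. It leaves open whether the iterates converge, how fast, and whether the limiting loss is small.

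We answer these questions with three contributions. First, for nonlinear systems and a geometrically decaying learning rate, we prove that almost every bounded descending run converges linearly to a zero of the loss (Theorem~\ref{thm:main}(a)). The width condition is a count of collocation functionals and involves no kernel eigenvalue. The main step is to show that the limit of the hidden parameters avoids any given null set. Second, for quadratic nonlinearities, we remove both boundedness and descent from the hypotheses by safeguarding the two step sizes (Theorem~\ref{thm:main}(b)). This covers all five equations tested in~\citep{falm}. Third, for linear PDEs, we show that $1/k$ is the critical decay of the learning rate (Theorems~\ref{thm:main}(c) and~\ref{thm:trap}). Some schedules with $\sum_k\eta_k=\infty$ are admissible, but a constant rate is not. For a constant rate we prove convergence of the whole sequence to one critical point (Proposition~\ref{prop:conv}), and in general this point need not be a global minimizer.

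Section~\ref{sec:background} fixes the model and the assumptions. Section~\ref{sec:method} describes the algorithm and proves the convergence theorem. Section~\ref{sec:examples} verifies the assumptions on the benchmark equations and proves sharpness, and Section~\ref{sec:conclusion} discusses limitations and open questions.

\section{Background}
\label{sec:background}
\subsection{Physics-informed neural networks}
Consider a system $\mathscr N[u]=f$ on a bounded domain $\Omega\subset\R^n$, with linear boundary and initial conditions $\mathscr B[u]=g$ and unknown $u=(u_1,\dots,u_m)$. Given boundary points $x_b^i$, interior points $x_f^i$ and a weight $\lambda>0$, the PINN loss is
\begin{equation}
\label{eq:loss}
\frac1{N_b}\sum_{i=1}^{N_b}\|\mathscr B[u](x_b^i)-g(x_b^i)\|^2
+\frac{\lambda}{N_f}\sum_{i=1}^{N_f}\|\mathscr N[u](x_f^i)-f(x_f^i)\|^2 .
\end{equation}
A \emph{collocation functional} is a finite real combination $v\mapsto\sum_\alpha c_\alpha\partial^\alpha v(x)$ of derivatives at one sample point. Fix linearly independent collocation functionals $\ell_1,\dots,\ell_N$ such that the loss depends on $u$ only through the vector $y=(\ell_a(u_c))_{a,c}\in\R^{mN}$. Let $s$ be the largest number of them located at one point. Then~\eqref{eq:loss} equals $\|F(y)\|^2$, where $F$ lists the weighted residuals.

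\begin{assumption}[Nondegenerate residual]
\label{asm:F}
The map $F$ is real analytic, and there is $\sigma_F>0$ such that $\|F'(y)^\top v\|\ge\sigma_F\|v\|$ for all $y$ and $v$.
\end{assumption}

This is a pointwise condition on the equation. It holds, for example, for $u_t=G(t,x,u,\nabla u,\nabla^2u,\dots)$ with any analytic $G$ and Dirichlet data at distinct points. The problem is called \emph{linear} if $F$ is affine, and \emph{quadratic} if $F$ is a polynomial map of degree at most two.

\subsection{Fourier-enhanced features}
Let $z_\omega\colon\R^n\to\R^p$ be the last hidden layer of a $\tanh$ network with $H\ge1$ hidden layers of widths $d_1,\dots,d_H=p$. The vector $\omega\in\R^P$ collects its weights $W^{(l)}$ and biases $c^{(l)}$. Following~\citep{falm,ifef}, random Fourier features~\citep{rahimi} are applied to this layer:
\begin{equation}
\psi(x)=\frac1{\sqrt D}\begin{bmatrix}\cos(2\pi\mathbf B z_\omega(x))\\ \sin(2\pi\mathbf B z_\omega(x))\end{bmatrix},
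\qquad u_{\omega,\beta}(x)=\Theta^\top\psi(x).
\end{equation}
Here $\beta=\operatorname{vec}(\Theta)\in\R^{2mD}$, and $\mathbf B\in\R^{D\times p}$ is a fixed Gaussian matrix with rows $b_j$. The \emph{collocation matrix} $A(\omega)\in\R^{N\times2D}$ has rows $\ell_a(\psi)^\top$. With $w=(\omega,\beta)$, the residual, the loss and the coefficient Jacobian are
\begin{equation}
r(w)=F\big((I_m\otimes A(\omega))\beta\big),\qquad \Phi(w)=\|r(w)\|^2,\qquad \bJ(w)=\partial_\beta r(w).
\end{equation}
All three are real analytic. Set
\[
\smin(\omega)^2=\lambda_{\min}\big(A(\omega)A(\omega)^\top\big),\qquad \Sigma=\{\omega:\smin(\omega)=0\}.
\]
Assumption~\ref{asm:F} and the chain rule give
\begin{equation}
\label{eq:Jlower}
\lambda_{\min}\big(\bJ(w)\bJ(w)^\top\big)\ge\sigma_F^2\,\smin(\omega)^2 .
\end{equation}

\begin{assumption}[Width]
\label{asm:width}
Every hidden layer has width $d_l\ge n$, and $2D\ge N+s-1$.
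\end{assumption}

Throughout, ``null'' and ``almost every'' refer to Lebesgue measure, denoted by $\Leb$. The constant $C$ may change from line to line.

\section{FALM-PINN with a decaying learning rate}
\label{sec:method}
Sections~\ref{sec:upper}--\ref{sec:alg} specify the iteration. Its search directions are those of the alternating phase of~\citep[Algorithm~1]{falm}, and only the choice of step sizes differs. Section~\ref{sec:theory} contains the analysis.

\subsection{The upper-level problem}
\label{sec:upper}
The hidden parameters are updated by
\begin{equation}
\label{eq:upper}
\omega^{k+1}=\omega^k-\eta_k\nabla_\omega\Phi(\omega^k,\beta^{k+1}),
\end{equation}
with a prescribed schedule $\eta_k>0$. We call the schedule \emph{geometric} if $\eta_k\le Cq^k$ for some $C$ and some $q\in(0,1)$. This includes multiplying the rate by a fixed factor below one at regular intervals. The constant $C$ may be arbitrarily large and $q$ arbitrarily close to one, so the schedule does not confine $\omega^k$ to a small neighborhood of $\omega^0$.

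\subsection{The lower-level problem}
\label{sec:lower}
For damping $\gamma>0$, the Levenberg--Marquardt (LM) step at $w=(\omega,\beta)$ is
\begin{equation}
\label{eq:lm}
h=-\big(\bJ^\top\bJ+\tfrac\gamma2 I\big)^{-1}\bJ^\top r,\qquad S(\omega,\beta)=\beta+h .
\end{equation}
Iteration $k$ performs $J\ge1$ such steps: $\beta^{k,0}=\beta^k$, $\beta^{k,j+1}=S(\omega^k,\beta^{k,j})$ and $\beta^{k+1}=\beta^{k,J}$. We call a run \emph{descending} if there is $c\in(0,1]$ such that all but finitely many of its LM steps satisfy
\begin{equation}
\label{eq:descent}
\Phi(\omega,\beta)-\Phi(\omega,\beta+h)\ge c\,\big(\|\bJ h\|^2+\gamma\|h\|^2\big).
\end{equation}
This follows from the condition $\gamma>L/2$ of~\citep{falm}. Indeed, $\nabla_\beta\Phi=-(2\bJ^\top\bJ+\gamma I)h$, so the descent lemma bounds the left-hand side below by $2\|\bJ h\|^2+(\gamma-L/2)\|h\|^2$. Lemma~\ref{lem:lm} shows that damping proportional to the residual also suffices, and that any $\gamma>0$ suffices for linear problems.

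\subsection{Global alternating optimization}
\label{sec:alg}
A \emph{plain run} alternates~\eqref{eq:lm} and~\eqref{eq:upper} with fixed $\gamma$, $J$ and schedule. For quadratic problems we also consider the \emph{safeguarded run} of Algorithm~\ref{alg:safe}. There $\kappa_F$ is the Lipschitz constant of the affine map $F'$, so that
\[
\kappa(\omega)=\kappa_F\|A(\omega)\|^2
\]
is a Lipschitz constant of $\beta\mapsto\bJ(\omega,\beta)$. Both inner loops terminate, and neither looks at the rank of $A$.

\begin{algorithm}[ht]
\caption{Safeguarded FALM-PINN for quadratic problems}
\label{alg:safe}
\begin{algorithmic}
\STATE \textbf{Input:} $w^0$, $\gamma>0$, $\eta_0>0$, $q\in(0,1)$, $J\ge1$; set $\theta=3J/(1-q)$
\FOR{$k=0,1,2,\dots$}
\STATE \textbf{Lower-level update:} while $\gamma<\theta\kappa(\omega^k)\|r(w^k)\|$, set $\gamma\leftarrow2\gamma$
\STATE Compute $\beta^{k+1}$ from $\beta^k$ by $J$ steps~\eqref{eq:lm}
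\STATE \textbf{Upper-level update:} set $v=\nabla_\omega\Phi(\omega^k,\beta^{k+1})$ and $\eta=\eta_0q^k$
\STATE Halve $\eta$ until $\Phi(\omega^k-\eta v,\beta^{k+1})\le\Phi(\omega^k,\beta^{k+1})-\frac\eta2\|v\|^2$
\STATE Set $\omega^{k+1}=\omega^k-\eta v$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Theoretical analysis}
\label{sec:theory}
By~\eqref{eq:Jlower}, LM steps make uniform progress while $\omega^k$ stays away from $\Sigma$. We first show that $\Sigma$ is null, then collect estimates for one step and prove convergence of the iterates. The main work is to show that training does not steer $\omega^k$ into $\Sigma$.

\subsubsection{Rank of the collocation matrix}
The sine and cosine columns of $A$ share their frequencies, so an argument is needed to see that each frequency contributes two dimensions.

\begin{lemma}[Generic full rank]
\label{lem:rank}
Under Assumption~\ref{asm:width}, the following holds for almost every $\mathbf B$. For each $R>0$ there are $C,\alpha>0$ such that
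\begin{equation}
\label{eq:sublevel}
\Leb\{\omega:\|\omega\|\le R,\ \smin(\omega)^2\le t\}\le Ct^\alpha,\qquad 0<t\le1 .
\end{equation}
In particular, $\Sigma$ is null.
\end{lemma}

\begin{proof}
Let $\omega^\circ$ have zero biases, and let each of its weight matrices have $I_n$ in the upper left corner and zeros elsewhere. The first $n$ components of $z=z_{\omega^\circ}$ then form a diffeomorphism onto their image, so the sample points have distinct images $\xi_i$. For $\zeta\in\C^p$ define $\varphi(\zeta)\in\C^N$ by
\[
\varphi_a(\zeta)=\ell_a(e^{\zeta\cdot z})=P_a(\zeta)\,e^{\zeta\cdot\xi_{i(a)}},
\]
where $i(a)$ is the point of $\ell_a$ and $P_a$ is a polynomial. The polynomials belonging to one point are linearly independent. Otherwise, differentiation at $\zeta=0$ would give a nontrivial combination of the $\ell_a$ that annihilates all polynomials in $z$, and these polynomials realize every finite jet at that point.

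We claim that for every family of this form, with distinct $\xi_i\in\R^p$ and at most $s$ independent complex polynomials per point, there are $K=\lfloor(N+s)/2\rfloor$ vectors $\zeta_j$ such that the $\varphi(\pm\zeta_j)$ span $\C^N$. We argue by induction on $N$. If at most one point occurs, then $N\le s$ and hence $N\le K$, and $N$ values suffice by linear independence.

Otherwise choose $v\in\R^p$ such that the numbers $v\cdot\xi_i$ are distinct and no $P_a(v)$ vanishes. As $t\to\pm\infty$, the vector $\varphi(tv)/\|\varphi(tv)\|$ tends to a unit vector $e_\pm$. These limits are supported on the coordinates of two different points, namely those with the largest and the smallest $v\cdot\xi_i$. Let $\Pi\colon\C^N\to\C^{N-2}$ be a surjection with kernel $\operatorname{span}(e_+,e_-)$ that is block diagonal with respect to the points. Then $\Pi\varphi$ is a family of the same form. By induction, $K-1$ pairs $\varphi(\pm\zeta_j)$ span $\C^N$ together with $e_\pm$. Spanning is an open condition, so $e_\pm$ may be replaced by $\varphi(\pm tv)$ for large $t$. This proves the claim.

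Assumption~\ref{asm:width} gives $D\ge K$. Hence some $N\times N$ minor of the matrix with columns $\varphi(\pm\zeta_j)$, $j\le D$, is a nonzero entire function. It is therefore nonzero at $\zeta_j=2\pi\mathrm{i}\,b_j$ for almost every real $\mathbf B$. These columns have the same complex span as those of $A(\omega^\circ)$. Thus the analytic function $\omega\mapsto\det(AA^\top)$ is not identically zero.

By the Weierstrass preparation theorem, near any of its zeros and after a rotation, this function is a nonvanishing factor times a monic polynomial in the first coordinate. A monic polynomial of degree $\nu$ has modulus at most $t$ on a set of length at most $2\nu t^{1/\nu}$. Fubini's theorem, compactness, and the bound $\det(AA^\top)\le C\smin^2$ on the ball give~\eqref{eq:sublevel}.
\end{proof}

Whenever Assumption~\ref{asm:width} is in force, we fix such a matrix $\mathbf B$.

\subsubsection{Estimates for one step}
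Parts (i) and (ii) of the next lemma are standard; see Marumo et al.~\citep{marumo} for damping proportional to the residual. Part (iii) is useful because it does not involve $\|\bJ\|$.

\begin{lemma}[LM step]
\label{lem:lm}
Fix $\omega$, let $h$ be the step~\eqref{eq:lm} at $\beta$, and put $e=r+\bJ h$.
\begin{enumerate}
\item[\rm(i)] We have $\|r\|^2-\|e\|^2=\|\bJ h\|^2+\gamma\|h\|^2$, and
\[
\|h\|\le\frac{\|r\|}{\sqrt{2\gamma}},\qquad \|e\|\le\frac{\gamma\,\|r\|}{\gamma+2\lambda_{\min}(\bJ\bJ^\top)} .
\]
\item[\rm(ii)] If $\bJ$ is $\kappa$-Lipschitz on $[\beta,\beta+h]$, then $\|r(\omega,\beta+h)\|\le\|e\|+\frac\kappa2\|h\|^2$. If also $\gamma\ge2\kappa\|r\|$, then~\eqref{eq:descent} holds with $c=1/2$.
\item[\rm(iii)] For a quadratic problem, if $\|r(\omega,\beta)\|\le\rho$ and $\|r(\omega,\beta')\|\le\rho$, then
\[
\|S(\omega,\beta)-S(\omega,\beta')\|\le\Big(1+\frac{5\kappa(\omega)\rho}{2\gamma}\Big)\|\beta-\beta'\| .
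\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\mu=\gamma/2$. The identity in (i) follows by expanding $\|r+\bJ h\|^2$ and using $\bJ^\top r=-(\bJ^\top\bJ+\mu I)h$. The two bounds follow from $\|(\bJ^\top\bJ+\mu I)^{-1}\bJ^\top\|\le1/(2\sqrt\mu)$ and $e=\mu(\bJ\bJ^\top+\mu I)^{-1}r$.

The first claim in (ii) is Taylor's formula. By (i), $\gamma\|h\|^2\le2\|r\|(\|r\|-\|e\|)$. If $\gamma\ge2\kappa\|r\|$, it follows that $\|r(\omega,\beta+h)\|\le(\|r\|+\|e\|)/2$. Hence $\Phi(\omega,\beta+h)\le(\|r\|^2+\|e\|^2)/2$, which is~\eqref{eq:descent} with $c=1/2$.

For (iii), let primes mark quantities at $\beta'$ and let bars denote averages of primed and unprimed quantities. Put $\delta=\beta-\beta'$, $\delta^+=\delta+h-h'$ and $\mathbf E=\bJ-\bJ'$. Since $r$ is quadratic in $\beta$, we have $r-r'=\bar\bJ\delta$ and therefore $e-e'=\bar\bJ\delta^++\mathbf E\bar h$. Subtracting the equations $\mu h=-\bJ^\top e$ and $\mu h'=-\bJ'^\top e'$ gives
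\[
(\bar\bJ^\top\bar\bJ+\mu I)\,\delta^+=\mu\delta-\bar\bJ^\top\mathbf E\bar h-\mathbf E^\top\bar e .
\]
Now $\|\mathbf E\|\le\kappa(\omega)\|\delta\|$, $\|\bar h\|\le\rho/(2\sqrt\mu)$ and $\|\bar e\|\le\rho$. Thus
\[
\|\delta^+\|\le\Big(1+\frac{\kappa(\omega)\rho}{4\mu}+\frac{\kappa(\omega)\rho}{\mu}\Big)\|\delta\| .\qedhere
\]
\end{proof}

We also need that single steps pull null sets back to null sets. This property is a standard tool in the study of saddle avoidance~\citep{lee,musat1}. Here it holds for all step sizes.

\begin{lemma}[Preimages of null sets]
\label{lem:null}
Suppose that Assumptions~\ref{asm:F} and~\ref{asm:width} hold, or that the problem is linear. For all $\gamma,\eta>0$, the preimage of a null set under either of the maps
\[
(\omega,\beta)\mapsto(\omega,S(\omega,\beta)),\qquad(\omega,\beta)\mapsto(\omega-\eta\nabla_\omega\Phi(\omega,\beta),\beta)
\]
is null.
\end{lemma}

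\begin{proof}
Both maps are analytic. If the Jacobian determinant is nonzero at one point, the map is a local diffeomorphism outside a null set, and the claim follows. Since $\Phi(\omega,0)$ does not depend on $\omega$, the second map has determinant one at $\beta=0$.

For the first map, $\partial_\beta S=\frac\gamma2(\bJ^\top\bJ+\frac\gamma2I)^{-1}$ everywhere if the problem is linear, and at every zero of $r$ in general. It remains to find a zero. The coercive function $\|F(y)\|+\frac12\sigma_F\|y\|$ has a minimizer. If $F$ were nonzero there, the gradient of $\|F\|$ would have norm at most $\sigma_F/2$, contrary to Assumption~\ref{asm:F}. So $F$ has a zero, and so does $r(\omega,\cdot)$ for every $\omega\notin\Sigma$.
\end{proof}

\subsubsection{Convergence of the iterates}
We use the following result of Absil, Mahony and Andrews~\citep[Theorem~3.2]{absil}. Let $\phi$ be real analytic on $\R^d$, and let $(x_k)$ be bounded. Suppose that for some $a>0$ and all large $k$,
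\begin{equation}
\label{eq:ama}
\phi(x_k)-\phi(x_{k+1})\ge a\,\|\nabla\phi(x_k)\|\,\|x_{k+1}-x_k\|,
\end{equation}
and that $\phi(x_{k+1})=\phi(x_k)$ implies $x_{k+1}=x_k$. Then $(x_k)$ converges.

\begin{proposition}[A single limit]
\label{prop:conv}
Let $F$ be analytic and let the widths be arbitrary. Consider a bounded descending plain run, and let $L$ bound $\|\nabla^2\Phi\|$ on a convex set containing its iterates, including the inner ones.
\begin{enumerate}
\item[\rm(i)] If $\eta_k\equiv\eta<2/L$, then $w^k$ converges to a critical point of $\Phi$.
\item[\rm(ii)] If the schedule is geometric, then $w^k$ converges.
\end{enumerate}
\end{proposition}

\begin{proof}
Let $a_k$ be the sum of the lengths of the LM steps in iteration $k$. By~\eqref{eq:descent} and the equation for the first of these steps, for large $k$,
\begin{equation}
\label{eq:sweep}
\Phi(w^k)-\Phi(\omega^k,\beta^{k+1})\ge\frac{c\gamma}{J}a_k^2,\qquad\|\nabla_\beta\Phi(w^k)\|\le Ca_k .
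\end{equation}

(i) Put $a_k'=\|\omega^{k+1}-\omega^k\|$. The upper-level step lowers $\Phi$ by at least $(1/\eta-L/2)a_k'^2$, and $\|\nabla_\omega\Phi(w^k)\|\le a_k'/\eta+La_k$. So the decrease in one iteration is at least a positive multiple of $(a_k+a_k')^2$, while the gradient and the step are $O(a_k+a_k')$. The cited theorem applies to $\Phi$, and the gradient tends to zero.

(ii) The gradients are bounded, so $\omega^k$ converges to some $\omega^\star$ with $\|\omega^k-\omega^\star\|\le Cq^k$. Put $\phi_0=\Phi(\omega^\star,\cdot)$. By~\eqref{eq:sweep},
\[
\phi_0(\beta^k)-\phi_0(\beta^{k+1})\ge\frac{c\gamma}Ja_k^2-C_1q^k,\qquad\|\nabla\phi_0(\beta^k)\|\le C(a_k+q^k).
\]
Let $t_k>0$ satisfy $t_k^2=(C_1+1)q^k/(1-q)$, and let $\phi(\beta,t)=\phi_0(\beta)+t^2$. Along $x_k=(\beta^k,t_k)$, the function $\phi$ decreases by at least $c\gamma a_k^2/J+q^k$. Its gradient and the step are $O(a_k+q^{k/2})$. Hence~\eqref{eq:ama} holds and $\beta^k$ converges.
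\end{proof}

\subsubsection{Distribution of the learned features}
Lemma~\ref{lem:null} keeps $\omega^k$ outside $\Sigma$ at each finite time, but it does not control the limit. To do so, we compare two runs that have the same coefficients at a late time $K$ and show that their hidden parameters cannot merge quickly. We write $\delta w^k=(\delta\omega^k,\delta\beta^k)$ for the difference of the two runs. We repeatedly use one fact: if $\Psi\colon E\subset\R^P\to\R^P$ satisfies $\|\Psi(x)-\Psi(x')\|\ge a\|x-x'\|$, then its inverse is $a^{-1}$-Lipschitz, and so
\begin{equation}
\label{eq:colip}
\Leb(\Psi^{-1}(Z))\le a^{-P}\Leb(Z).
\end{equation}

The second case in the next proof is a version of the center-stable set argument for saddle avoidance~\citep{lee,musat2}. The first case is the one that deals with degenerate limits, including spurious local minimizers.

\begin{proposition}[Geometric decay]
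\label{prop:geom}
Under the hypotheses of Lemma~\ref{lem:null}, fix $\gamma$, $J$ and a geometric schedule. Let $Z\subset\R^P$ be null. Then the set of $w^0$ whose plain run converges to a point $(\omega^\star,\beta^\star)$ with $\omega^\star\in Z$ is null.
\end{proposition}

\begin{proof}
We may assume that $Z$ is Borel. Let $T(\omega,\beta)$ be the point obtained after $J$ LM steps. Iteration $k$ is the map $T_k=T-\eta_k(\nabla_\omega\Phi\circ T,\,0)$, and $T_k\to T$ in $C^1$ on bounded sets.

We show that every point $\bar w$ has a bounded open neighborhood $U$ such that, for all large $K$, the following Borel set $E_{U,K}$ is null. It consists of the states $w^K$ whose run stays in $U$ from time $K$ on and has $\lim_k\omega^k\in Z$. This suffices: countably many such $U$ cover the parameter space, a convergent run eventually stays in one of them, and Lemma~\ref{lem:null} pulls $E_{U,K}$ back to time zero.

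\emph{Case 1: $T'(\bar w)$ has spectral radius at most one.} Fix $\varrho\in(1,1/q)$ and a norm $|\cdot|$ in which $T'(\bar w)$ has operator norm below $\varrho$. On a small ball $U$ around $\bar w$, every $T_k$ with $k$ large is $\varrho$-Lipschitz in this norm. Take two runs from $E_{U,K}$ with $\delta\beta^K=0$. Then $\|\delta w^k\|\le C\varrho^{k-K}\|\delta\omega^K\|$, with $C$ independent of $K$. Since $\nabla_\omega\Phi\circ T$ is Lipschitz on $U$,
\[
\|\delta\omega^\star-\delta\omega^K\|\le C\sum_{k\ge K}q^k\varrho^{k-K}\|\delta\omega^K\|=\frac{Cq^K}{1-q\varrho}\|\delta\omega^K\| .
\]
For large $K$ this gives $\|\delta\omega^\star\|\ge\frac12\|\delta\omega^K\|$. By~\eqref{eq:colip}, every slice of $E_{U,K}$ with fixed $\beta^K$ is null. By Fubini's theorem, $E_{U,K}$ is null.

\emph{Case 2: the spectral radius exceeds one.} Split the parameter space into invariant subspaces $X_u\oplus X_c$ of $T'(\bar w)$, where $X_u\ne\{0\}$ carries the eigenvalues of modulus greater than one. There are norms on these subspaces and numbers $1<\varrho_c<\varrho_u$ such that $|T'(\bar w)v|\ge\varrho_u|v|$ on $X_u$ and $|T'(\bar w)v|\le\varrho_c|v|$ on $X_c$. Use the maximum of the two norms on the sum, and fix $0<\epsilon<(\varrho_u-\varrho_c)/2$. On a small ball $U$, the map $T_k-T'(\bar w)$ is $\epsilon$-Lipschitz for all large $k$.

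If the difference $\delta$ of two runs in $U$ satisfies $|\delta_u|\ge|\delta_c|$, the next difference satisfies
\[
|\delta_u^+|\ge(\varrho_u-\epsilon)|\delta_u|\ge(\varrho_c+\epsilon)|\delta_u|\ge|\delta_c^+| .
\]
Unless $\delta=0$, it then grows without bound, which is impossible in $U$. So any two distinct points of $E_{U,K}$ satisfy $|\delta_u|<|\delta_c|$. Thus $E_{U,K}$ is a Lipschitz graph over a subset of $X_c$, and it is null.
\end{proof}

If $\beta^k$ is not known to be bounded, there is no limit point at which to linearize. Lemma~\ref{lem:lm}(iii) then takes the place of the local estimate.

\begin{proposition}[Safeguarded runs]
\label{prop:safe}
Under the hypotheses of Lemma~\ref{lem:null}, let the problem be quadratic. In every safeguarded run, $\Phi$ is non-increasing, \eqref{eq:descent} holds with $c=1/2$, the damping is eventually constant, and $\omega^k$ converges to a limit $\omega^\star$. For every null set $Z\subset\R^P$, the set of $w^0$ with $\omega^\star\in Z$ is null.
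\end{proposition}

\begin{proof}
\emph{Step 1: the safeguards are eventually inactive.} Since $\theta\ge2$, Lemma~\ref{lem:lm}(ii) applies to the first LM step of each iteration. The residual does not increase, so it also applies to the later ones. The line search gives $\|\omega^{k+1}-\omega^k\|^2\le2\eta_0q^k\Phi(w^0)$. Hence $\omega^k$ converges, $\kappa(\omega^k)$ is bounded, and $\gamma$ is doubled only finitely often. By Lemma~\ref{lem:lm}(i), $\|\beta^{k,j}\|=O(k)$.

The loss is a polynomial in $\beta$ with coefficients analytic in $\omega$. On bounded sets of $\omega$, its derivatives at $\beta^{k+1}$ therefore grow at most polynomially in $k$. By the descent lemma, the trial rate $\eta_0q^k$ is accepted for all large $k$. Consequently, from some time $K$ on, the run is a plain run with $\eta_k=\eta_0q^k$ and satisfies
\begin{equation}
\label{eq:class}
\|\omega^k\|\le R,\qquad\|\beta^{k,j}\|\le Rk,\qquad\theta\kappa(\omega^k)\|r(\omega^k,\beta^{k,j})\|\le\gamma,
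\end{equation}
for $0\le j\le J$. Here $R$ is an integer, $\gamma$ belongs to a countable set, and $K$ may be increased at will.

\emph{Step 2: comparison of two runs.} Fix $R$ and $\gamma$. The constants $C$ and $\nu$ below do not depend on $K$. Let $(\omega,\beta)$ and $(\omega',\beta')$ both satisfy~\eqref{eq:class} at time $k$. The inverse in~\eqref{eq:lm} has norm at most $2/\gamma$, so $\partial_\omega S$ also grows polynomially in $\beta$. Together with the local Lipschitz continuity of $\kappa$, this gives
\begin{align*}
\|S(\omega,\beta')-S(\omega',\beta')\|&\le Ck^\nu\|\omega-\omega'\|,\\
\kappa(\omega)\|r(\omega,\beta')\|&\le\gamma/\theta+Ck^\nu\|\omega-\omega'\| .
\end{align*}
Apply Lemma~\ref{lem:lm}(iii), use $\|\beta-\beta'\|\le2Rk$ in the error term, and increase $\nu$. We obtain
\[
\|S(\omega,\beta)-S(\omega',\beta')\|\le\Big(1+\frac5{2\theta}\Big)\|\beta-\beta'\|+Ck^\nu\|\omega-\omega'\| .
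\]
Put $\varrho=(1+5/(2\theta))^J$. Then $q\varrho\le e^{-(1-q)}e^{5(1-q)/6}<1$. Two plain runs satisfying~\eqref{eq:class} for $k\ge K$ obey
\begin{align*}
\|\delta\beta^{k+1}\|&\le\varrho\|\delta\beta^k\|+Ck^\nu\|\delta\omega^k\|,\\
\|\delta\omega^{k+1}-\delta\omega^k\|&\le Cq^kk^\nu\big(\|\delta\omega^k\|+\|\delta\beta^{k+1}\|\big).
\end{align*}
Suppose that $\delta\beta^K=0$ and that $\|\delta\omega^j\|\le2\|\delta\omega^K\|$ for $K\le j\le k$. The first inequality gives $\|\delta\beta^{j+1}\|\le Cj^{\nu+1}\varrho^j\|\delta\omega^K\|$ for these $j$. The second then gives
\[
\|\delta\omega^{k+1}-\delta\omega^K\|\le C\|\delta\omega^K\|\sum_{j\ge K}j^{2\nu+1}(q\varrho)^j\le\tfrac12\|\delta\omega^K\|
\]
if $K$ is large. By induction this holds for all $k\ge K$, and hence $\|\delta\omega^\star\|\ge\frac12\|\delta\omega^K\|$.

\emph{Step 3: conclusion.} Take $Z$ Borel. By~\eqref{eq:colip} and Fubini's theorem, the states $w^K$ whose plain run satisfies~\eqref{eq:class} and has $\omega^\star\in Z$ form a null set. The first $K$ iterations of a safeguarded run are one of countably many compositions of the maps in Lemma~\ref{lem:null}; this way of handling a line search follows~\citep{musat1}. Taking the union of the preimages over these compositions and over $R$, $\gamma$ and large $K$ proves the claim.
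\end{proof}

Both arguments sum the tail of the schedule. For slow decay, we use instead an indefinite quadratic form in which the coupling between the two levels cancels. The same cancellation underlies the monotonicity of saddle operators~\citep{rockafellar}. As in~\citep{falm}, linear problems use one LM step per iteration.

\begin{proposition}[Slow decay for linear problems]
\label{prop:cone}
Let the problem be linear, let $J=1$, and suppose that Assumption~\ref{asm:width} holds and
\begin{equation}
\label{eq:slow}
\frac1{\eta_{k+1}}-\frac1{\eta_k}\longrightarrow\infty .
\end{equation}
For almost every $w^0$ whose plain run is bounded, and for all large $j$, at least half of the indices $k\in[2^j,2^{j+1})$ satisfy $\smin(\omega^k)^2>k^{-1/2}$.
\end{proposition}

\begin{proof}
Fix an integer $R$, and let $L>0$ bound $\|\nabla^2\Phi\|$ on the convex set $\mathcal B=\{\|\omega\|\le R,\ \|\beta\|\le R\}$. Choose $K\ge1$ such that $1/\eta_k-1/\eta_{k-1}\ge4L$ for $k\ge K$. Let $E$ be the closed set of states $w^K$ whose run stays in $\mathcal B$.

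For a linear problem the LM step is an implicit gradient step. Both levels therefore evaluate the gradient at the same point:
\[
\beta^k=\beta^{k+1}+\gamma^{-1}\nabla_\beta\Phi(\omega^k,\beta^{k+1}),\qquad
\omega^{k+1}=\omega^k-\eta_k\nabla_\omega\Phi(\omega^k,\beta^{k+1}).
\]
For two runs from $E$, write $x=\delta\omega^k$ and $y=\delta\beta^{k+1}$, and let $(g_\omega,g_\beta)$ be the difference of these gradients. It equals $M(x,y)$, where $M$ is the average of $\nabla^2\Phi$ over a segment in $\mathcal B$. The matrix $M$ is symmetric, and $M_{\beta\beta}\succeq0$ because $\Phi$ is convex in $\beta$. Hence
\begin{equation}
\label{eq:cancel}
\langle x,g_\omega\rangle-\langle y,g_\beta\rangle=x^\top M_{\omega\omega}x-y^\top M_{\beta\beta}y\le L\|x\|^2 .
\end{equation}
Expanding the squares gives
\[
\|\delta\omega^{k+1}\|^2\ge\|x\|^2-2\eta_k\langle x,g_\omega\rangle,\qquad
\gamma\|\delta\beta^k\|^2\ge\gamma\|y\|^2+2\langle y,g_\beta\rangle .
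\]
Define $Q_k=\|\delta\omega^k\|^2-\gamma\eta_{k-1}\|\delta\beta^k\|^2$. Combining the last three inequalities, we find
\[
Q_{k+1}\ge(1-2L\eta_k)\|\delta\omega^k\|^2-\gamma\eta_k\|\delta\beta^k\|^2\ge(1-2L\eta_k)\,Q_k .
\]
The last step uses $\eta_k\le(1-2L\eta_k)\eta_{k-1}$, which follows from the choice of $K$. That choice also gives $2L\eta_k\le1/2$. If $\delta\beta^K=0$, we conclude that
\begin{equation}
\label{eq:expansion}
\|\delta\omega^k\|^2\ge Q_k\ge\exp\Big(-4L\sum_{i=K}^{k-1}\eta_i\Big)\|\delta\omega^K\|^2=k^{-o(1)}\|\delta\omega^K\|^2,
\end{equation}
since~\eqref{eq:slow} implies $k\eta_k\to0$.

Apply~\eqref{eq:colip} on each slice of $E$ with fixed $\beta^K$, use~\eqref{eq:sublevel}, and integrate over $\beta^K$. This yields
\[
\Leb\{w^K\in E:\smin(\omega^k)^2\le k^{-1/2}\}\le Ck^{-\alpha/2+o(1)}\le C'k^{-\alpha/3}.
\]
By Markov's inequality, the states for which more than half of the indices in $[2^j,2^{j+1})$ satisfy $\smin(\omega^k)^2\le k^{-1/2}$ have measure $O(2^{-\alpha j/3})$. By the Borel--Cantelli lemma, almost every state in $E$ has only finitely many such $j$. Lemma~\ref{lem:null} and a union over $R$ finish the proof.
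\end{proof}

\subsubsection{Convergence to a global minimizer}
We can now state and prove the main result.

\begin{theorem}[Almost sure convergence to a global minimizer]
\label{thm:main}
Let Assumptions~\ref{asm:F} and~\ref{asm:width} hold. For almost every $\mathbf B$, and for every choice of $\gamma$, $J$ and the schedule, there is a null set of initial points outside which the following is true. Suppose that one of these conditions holds:
\begin{enumerate}
\item[\rm(a)] the schedule is geometric, and the plain run is bounded and descending;
\item[\rm(b)] the problem is quadratic and the run is safeguarded, with arbitrary inputs $\gamma,\eta_0>0$ and $q\in(0,1)$;
\item[\rm(c)] the problem is linear, $J=1$, the schedule satisfies~\eqref{eq:slow}, and the plain run is bounded.
\end{enumerate}
Then:
\begin{enumerate}
\item[\rm(i)] $\sum_k\|w^{k+1}-w^k\|<\infty$, so $w^k$ converges to a point $w^\star$;
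\item[\rm(ii)] $\Phi(w^\star)=0$ and $\sigma_\star^2\coloneqq\lambda_{\min}(\bJ(w^\star)\bJ(w^\star)^\top)>0$;
\item[\rm(iii)] with $\gamma$ denoting the final damping,
\[
\Phi(w^{k+1})\le\Big[\Big(\frac{\gamma}{\gamma+2\sigma_\star^2}\Big)^{2J}+o(1)\Big]\Phi(w^k),
\]
and $\|w^k-w^\star\|=O(\Phi(w^k)^{1/2})$.
\end{enumerate}
\end{theorem}

\begin{proof}
In all three cases, for large $k$, the LM steps satisfy~\eqref{eq:descent} and the upper-level step does not increase $\Phi$. In (a) and (c) the latter holds because the run is bounded and $\eta_k\to0$. In (b) it is enforced. By Lemma~\ref{lem:lm}(i) and~\eqref{eq:Jlower},
\begin{equation}
\label{eq:contract}
\Phi(w^{k+1})\le\Big(1-\frac{2c\,\sigma_F^2\smin(\omega^k)^2}{\gamma+2\sigma_F^2\smin(\omega^k)^2}\Big)\Phi(w^k).
\end{equation}

In case (a), the run converges by Proposition~\ref{prop:conv}(ii), and Proposition~\ref{prop:geom} with $Z=\Sigma$ gives $\omega^\star\notin\Sigma$ outside a null set. In case (b), Proposition~\ref{prop:safe} gives the same conclusion for $\omega^\star$. In both cases $\smin(\omega^k)$ is eventually bounded below, so $\Phi(w^k)\to0$ geometrically by~\eqref{eq:contract}. The bound $\|h\|\le\|r\|/\sqrt{2\gamma}$ then shows that $\beta^k$ converges, also in case (b).

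In case (c), Proposition~\ref{prop:cone} and~\eqref{eq:contract} show that the iterations in $[2^j,2^{j+1})$ multiply the loss by at most $\exp(-c_12^{j/2})$ for large $j$, with $c_1>0$. Hence $\Phi(w^k)\le C\exp(-c_2\sqrt k)$. Along a bounded run, for large $k$,
\begin{equation}
\label{eq:steplength}
\|w^{k+1}-w^k\|\le C\,\Phi(w^k)^{1/2}.
\end{equation}
So $w^k$ converges, and $\|w^k-w^\star\|\le C\exp(-c_3\sqrt k)$ with $c_3>0$. The function $\smin$ is locally Lipschitz. Choosing a large $k$ with $\smin(\omega^k)>k^{-1/4}$, we obtain
\[
\smin(\omega^\star)\ge k^{-1/4}-C\exp(-c_3\sqrt k)>0 .
\]

In each case the run therefore converges, and~\eqref{eq:Jlower} gives (ii). Near $w^\star$, parts (i) and (ii) of Lemma~\ref{lem:lm} show that one LM step multiplies $\|r\|$ by at most $\gamma/(\gamma+2\sigma_\star^2)+o(1)$. This is the rate in (iii). Summing~\eqref{eq:steplength} gives (i) and the bound on $\|w^k-w^\star\|$.
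\end{proof}

The experiments in~\citep{falm} decay the learning rate geometrically down to a positive floor. A sufficiently low floor does no harm.

\begin{corollary}[Learning-rate floor]
For every run covered by Theorem~\ref{thm:main}(a) or (c), there is $\bar\eta>0$ with the following property. For each $\eta\in(0,\bar\eta]$, the run from the same $w^0$ with schedule $\max(\eta_k,\eta)$ converges linearly to a zero of $\Phi$.
\end{corollary}

\begin{proof}
On a small ball $U$ around $w^\star$ we have $\lambda_{\min}(\bJ\bJ^\top)\ge\sigma_\star^2/2$, $\|\nabla^2\Phi\|\le L$ and $2\kappa\|r\|\le\gamma$, where $\kappa$ is a Lipschitz constant of $\bJ$ on $U$. With rates at most $1/L$, each step from a point of $U$ has length $O(\|r\|)$, and each iteration inside $U$ contracts $\Phi$ by a fixed factor. So there is a smaller ball $U'$ from which every such run stays in $U$ and converges linearly. Choose $K$ with $w^K\in U'$ and $\eta_k\le1/L$ for $k\ge K$, and take $\bar\eta=\min(\eta_0,\dots,\eta_K)$.
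\end{proof}

\begin{remark}[Warm-up]
The point $w^0$ is the start of the alternating phase. The joint gradient warm-up of~\citep{falm} iterates an analytic map. Its Jacobian is invertible at any point where $\|\nabla^2\Phi\|$ times the larger of the two rates is below one. If one such point exists, the proof of Lemma~\ref{lem:null} applies, and Theorem~\ref{thm:main} holds for almost every initialization of the warm-up.
\end{remark}

\section{Examples and sharpness}
\label{sec:examples}
We first check the assumptions on the equations studied in~\citep{falm}. We then show that the decay threshold and the feature count cannot be lowered.

\subsection{The benchmark equations}
Table~\ref{tab:bench} lists collocation functionals for the five problems. The sample points are assumed distinct, and the $N_i$ initial points are counted separately. For the Korteweg--de Vries equation, $N_b$ counts periodic pairs. All five problems are quadratic, since their nonlinear terms are $u^2$, $uu_x$ or $(u\cdot\nabla)u$.

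\begin{table}[ht]
\centering\small
\caption{Collocation functionals for the benchmark equations. The symbol $\nu$ stands for the relevant coefficient.}
\label{tab:bench}
\begin{tabular}{llcl}
\toprule
Equation & At an interior point & $s$ & $N$\\
\midrule
Klein--Gordon & $\mathrm{id},\ \partial_{tt}-\Delta$ & 2 & $2N_f+N_b+2N_i$\\
Korteweg--de Vries & $\mathrm{id},\ \partial_x,\ \partial_t+\nu\partial_{xxx}$ & 3 & $3N_f+6N_b+N_i$\\
Heat & $\partial_t-\nu\partial_{xx}$ & 1 & $N_f+N_b+N_i$\\
Lid-driven cavity & $\mathrm{id},\ \partial_1,\ \partial_2,\ \Delta$ & 4 & $4N_f+N_b+1$\\
Burgers & $\mathrm{id},\ \partial_x,\ \partial_t-\nu\partial_{xx}$ & 3 & $3N_f+N_b+N_i$\\
\bottomrule
\end{tabular}
\end{table}

The matrix $F'$ is block diagonal over points and periodic pairs, so Assumption~\ref{asm:F} can be checked blockwise, ignoring the positive weights. Each boundary residual, and each interior residual of a scalar equation, contains a coordinate that enters linearly with a constant nonzero coefficient and occurs in no other residual. This gives the required bound.

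For the cavity flow, let $v=(v_1,v_2,v_3)$ multiply the two momentum equations and the divergence. The entries of $F'^\top v$ at $\Delta u_1$ and $\Delta u_2$ are $-v_1/\mathrm{Re}$ and $-v_2/\mathrm{Re}$. Its entries at $\partial_ju_i$ form the matrix $(v_iu_j+v_3\delta_{ij})$. Applying this matrix to a unit vector orthogonal to $(u_1,u_2)$ shows that its norm is at least $|v_3|$. Hence $\|F'^\top v\|\ge\min(1,1/\mathrm{Re})\|v\|$.

Theorem~\ref{thm:main}(b) thus applies to all five equations under Assumption~\ref{asm:width} alone.

\subsection{Poisson equation with a slowly decaying learning rate}
Consider $-\Delta u=1$ in $\Omega$ with $u=0$ on $\partial\Omega$, sampled at distinct points with $N_b,N_f\ge1$. Under Assumption~\ref{asm:width}, the minimum of $\Phi$ is zero. Wide networks with smooth activations are known to have suboptimal local minima in regression~\citep{ding}. We construct such a minimum for this problem and show that it attracts the iterates when the rate decays no faster than $1/k$.

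\begin{theorem}[Failure at and above the rate $1/k$]
\label{thm:trap}
Let the depth, the widths, $D$, $J$ and $\gamma$ be arbitrary. Let $(\eta_k)$ be non-increasing with $\inf_k(k+1)\eta_k>0$. For almost every $\mathbf B$, there is a nonempty open set of initial points from which the plain run converges to a local minimizer with $u\equiv0$ and $\Phi=\lambda$.
\end{theorem}

\begin{proof}
Write $W=W^{(1)}$ and $u(x)=G(Wx)$, where $G\colon\R^{d_1}\to\R$ depends on the remaining parameters. Almost surely, all entries $b_{1l}$ of $b_1$ are nonzero.

\emph{Step 1: a reference point.} We construct $(\bar\omega,\bar\beta)$ with $W=0$ and
\begin{equation}
\label{eq:ref}
G(0)=0,\qquad\nabla G(0)\ne0,\qquad\nabla^2G(0)\succ0 .
\end{equation}
Let $z(a)$ be the latent vector as a function of $a=Wx$. If $H=1$, take $c^{(1)}_l=-\operatorname{sign}(b_{1l})$. If $H\ge2$, take $c_l^{(1)}=-1$ and give the first neuron of the second layer the input
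\[
\operatorname{sign}(b_{11})\sum_l\big(\tanh(a_l-1)-\tanh(-1)\big).
\]
Pass this neuron to the first neuron of each later layer with weight one, and set all other parameters to zero. The function $\tanh''$ vanishes at zero and has the sign opposite to its argument. In both cases, $\chi(a)=2\pi b_1\cdot(z(a)-z(0))$ therefore satisfies the three conditions~\eqref{eq:ref}. A combination $\bar\beta$ of the first sine and cosine features gives $G=\sin\chi$, which satisfies them too.

\emph{Step 2: the loss near the reference point.} Fix $t>0$, write $\beta=t\beta'$, and let $G$ now belong to the parameters $(\omega,\beta')$. Put $V=(W,V_0)$ with $V_0=G(0)$. Then
\begin{align*}
u(x)&=t\Big(V_0+\int_0^1\nabla G(\tau Wx)\,d\tau\cdot Wx\Big),\\
\Delta u(x)&=t\tr\big(W^\top\nabla^2G(Wx)W\big).
\end{align*}
It follows that
\[
\mathcal E\coloneqq\Phi-\lambda=\frac1{N_b}\sum_iu(x_b^i)^2+\frac\lambda{N_f}\sum_i\big(2+\Delta u(x_f^i)\big)\Delta u(x_f^i)
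\]
is a quadratic form in $V$ whose coefficients are analytic in the parameters. At $\bar w_t=(\bar\omega,t\bar\beta)$, its matrix $M_t$ is given by
\[
V^\top M_tV=\frac{t^2}{N_b}\sum_i\big(V_0+\nabla G(0)\cdot Wx_b^i\big)^2+2\lambda t\tr\big(W^\top\nabla^2G(0)W\big).
\]
By~\eqref{eq:ref}, $M_t\succ0$. Moreover, $M_t\succeq tM_1$ for $t\ge1$ and $M_t\preceq tM_1$ for $t\le1$.

The derivative $\partial_\omega V$ is onto at the reference point, since $W$ is part of $\omega$ and $\partial V_0/\partial c^{(1)}=\nabla G(0)\ne0$. Its smallest singular value $\varsigma>0$ does not depend on $t$. As $w\to\bar w_t$, we have $\nabla_\omega\Phi=2(\partial_\omega V)^\top M_tV+o(\|V\|)$. On a small ball $U$ around $\bar w_t$, we thus have
\begin{equation}
\label{eq:trapPL}
\mathcal E\asymp\|V\|^2,\qquad\|\nabla\Phi\|^2\le C\mathcal E,\qquad\|\nabla_\omega\Phi\|^2\ge\vartheta_t\,\mathcal E,
\end{equation}
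where $\vartheta_t=\varsigma^2\lambda_{\min}(M_t)$. Note that $\vartheta_t\to\infty$ as $t\to\infty$, and that $\nabla_\omega^2\Phi(\bar w_t)=2(\partial_\omega V)^\top M_t\,\partial_\omega V\to0$ as $t\to0$.

\emph{Step 3: attraction.} If $\eta_k\to0$, choose $t$ so large that $\vartheta_t\inf_k(k+1)\eta_k\ge6$. Otherwise choose $t$ and $U$ so small that $\eta_0\|\nabla^2_\omega\Phi\|\le1$ on $U$. In either case there is $K\ge3$ such that, for $k\ge K$,
\[
\eta_k\sup_U\|\nabla_\omega^2\Phi\|\le1,\qquad\vartheta_t\eta_k\ge\frac6{k+1}.
\]
LM steps do not increase $\Phi$ for a linear problem, and their length is at most $\|\nabla_\beta\Phi\|/\gamma$. As long as the run is in $U$, the descent lemma and~\eqref{eq:trapPL} give
\[
\mathcal E(w^{k+1})\le\Big(1-\frac3{k+1}\Big)\mathcal E(w^k),
\]
and every step of iteration $k$ has length $O(\mathcal E(w^k)^{1/2})$. Hence $\mathcal E(w^k)\le Ck^{-3}\mathcal E(w^K)$, and the path length after time $K$ is at most $C\mathcal E(w^K)^{1/2}$. If $w^K$ is close enough to $\bar w_t$, the run therefore stays in the concentric ball of half the radius and converges to a point with $V=0$. By~\eqref{eq:trapPL}, this point is a local minimizer, and it has $u\equiv0$.

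Finally, $\bar w_t$ is critical and is thus fixed by every step. By continuity, $w^K$ is as close to $\bar w_t$ as required for all $w^0$ in a neighborhood of $\bar w_t$.
\end{proof}

For example, take $\eta_k\propto(k+1)^{-a}(\log(k+2))^{-b}$ with $a,b\ge0$. By Theorems~\ref{thm:main}(c) and~\ref{thm:trap}, almost every bounded run reaches zero loss, on all linear problems satisfying our assumptions with $J=1$, if and only if $a>1$, or $a=1$ and $b>0$. For $a=1$ and $0<b\le1$, the learning rates are not summable. The case $a=b=0$ shows that the constant-rate theorem of~\citep{falm} cannot be upgraded to global optimality by enlarging the network.

\subsection{Linear equations with too few features}
Consider a scalar linear problem with one condition at each of $N$ distinct points. Then $s=1$, Assumption~\ref{asm:width} requires $2D\ge N$, and $\Phi(\omega,\beta)=0$ means $A(\omega)\beta=y_0$ for a data vector $y_0\in\R^N$.

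\begin{proposition}[Exact feature count]
If $2D<N$, then for every $\mathbf B$ and almost every $y_0$ the following holds. The initial points from which a plain run with a given geometric schedule, or a safeguarded run, converges to a zero of $\Phi$ form a null set.
\end{proposition}

\begin{proof}
Let $A$ attain its maximal rank $\rho<N$ at $\omega_1$. Almost every $y_0$ lies outside the range of $A(\omega_1)$. Some minor of order $\rho+1$ of $[A(\omega),y_0]$ is then a nonzero analytic function of $\omega$. It vanishes on $Z=\{\omega:y_0\in\operatorname{range}A(\omega)\}$, so $Z$ is null. Now apply Propositions~\ref{prop:geom} and~\ref{prop:safe}.
\end{proof}

For such problems and generic data, the probability that Algorithm~\ref{alg:safe} converges to a zero of the loss thus jumps from zero to one exactly when $2D$ reaches $N$.

\section{Conclusion and future work}
\label{sec:conclusion}
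With a decaying hidden-layer learning rate and enough features to interpolate, FALM-PINN converges from almost every initialization to a global minimizer, at an eventually linear rate. For quadratic systems, the safeguarded method needs no assumption on the trajectory. For linear equations, the decay $1/k$ separates almost sure success of bounded runs from failure on an open set.

Several questions remain. For nonlinear equations we prove sufficiency of geometric decay only. The proof of Proposition~\ref{prop:cone} uses convexity in $\beta$, and we do not know whether~\eqref{eq:slow} suffices without it. Our results concern the sampled loss and do not by themselves bound the distance to the solution of the PDE. We give no bound on the time at which the linear rate sets in, and $\sigma_\star$ may be very small, since random feature matrices are often severely ill-conditioned~\citep{ming}. Finally, the experiments in~\citep{falm} use Adam for the upper level and fewer features than Assumption~\ref{asm:width} requires. Explaining their accuracy calls for a quantitative theory below the interpolation threshold.

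\end{document}
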